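\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Xp}{\boldsymbol{X}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Hc}{\hat H_{n,\mathrm{ctw}}}
\newcommand{\Pml}{P_{\mathrm{ml}}}
\newcommand{\Epost}{E_{\mathrm{post}}}

\title{The Standard Error of Context-Tree Weighting:\\
A Central Limit Theorem for Mixing Binary Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The context-tree weighting (CTW) estimator of the entropy rate is known to be
asymptotically normal when its bias is negligible, as it is for Markov chains.
We determine its fluctuations for a broad class of processes with infinite
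memory, where the bias can be far larger than the standard error.

{\em Theory.} For every stationary binary process whose $\beta$-mixing
coefficients are $O(g^{-\gamma})$ for some $\gamma>3$, we prove that the
pointwise redundancy of infinite-depth CTW on $n$ symbols has variance $o(n)$.
Hence the estimator, centered at its expectation, obeys a central limit theorem
whose variance $\sigma^2$ is the minimal coding variance. No positivity or
continuity of the transition probabilities is assumed, and no bound on the bias.

{\em Examples.} The theorem covers every hidden Markov model with a finite,
irreducible, aperiodic hidden chain, and every aperiodic renewal process whose
intervals have a finite moment of some order above four. For an explicit hidden
Markov model, the bias eventually exceeds $n^{-0.03}$ while the standard error
is asymptotic to $\sigma/\sqrt n$. The variance statement fails for mixing
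exponents below one.

{\em Methodology.} Under the same mixing condition, and when $\sigma>0$, batch
means give asymptotically exact confidence intervals for the expectation of the
estimator, and asymptotically valid upper confidence bounds for the entropy rate.
\end{abstract}

\medskip
\noindent{\bf Keywords.} Entropy estimation, context-tree weighting, central
limit theorem, minimal coding variance, mixing, spike trains

\section{Introduction}

Gao, Kontoyiannis and Bienenstock \cite{gkb} compared several entropy estimators
on binary data modeled on neuronal spike trains. The most accurate one was the
normalized code length $L_n/n$ of the infinite-depth CTW algorithm
\cite{wst,willems}. They found that its error came mainly from its bias.
Their tables also show a regularity in its standard error. On hidden Markov
data it nearly coincides with that of the plug-in estimator, and on renewal data
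with that of the renewal entropy estimator, even where the biases are very
different.

The theory in \cite{gkb} accounts for the standard error when the data come from
a tree process of finite depth. In that case $L_n$ is within $O(\log n)$ of the
ideal code length $J_n=-\log p(X_1^n)$. It therefore inherits the central limit
theorem for $J_n$ \cite{ibragimov}, whose variance is the {\em minimal coding
variance} \cite{k97}. As noted in \cite{gkb}, these estimates are lost when the
memory is infinite. The later normality results for context trees
\cite{k22,pk} also concern chains of finite order. The comparison with $J_n$
works as long as the redundancy $L_n-J_n$ is $o(\sqrt n)$, but this can fail
badly: we will see a simple hidden Markov model on which its mean exceeds
$n^{0.97}$. To our knowledge, neither a limit law nor the order of the variance
of CTW was known in such a regime.

Related results exist for other estimators. Empirical entropies of chains of
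infinite order are asymptotically normal under sufficiently fast exponential
loss of memory \cite{ggg}. For the Lempel-Ziv code on memoryless data, a central
limit theorem holds despite a redundancy of order $n/\log n$ \cite{as,js}. For
CTW, the size of the redundancy on renewal processes was studied in
\cite{garivier}.

Section~2 contains our main result, Theorem~\ref{main}. Under a polynomial
mixing condition and nothing else, the redundancy of CTW is deterministic up to
$o(\sqrt n)$. The proof bounds the variance by the effect of deleting short
blocks of data, in the spirit of the Efron-Stein inequality \cite{es} and of its
use for likelihood statistics in \cite{bm}. Two difficulties arise. First, a
Bayesian mixture can overfit at a given sample size although its total
redundancy is small; see \cite{cs} for an instance. Second, blocks have length
of order $\log n$, while mixing only gives an excess loss of $o(1/\log n)$ per
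symbol, so no logarithmic factor can be wasted. Both are handled by a
leave-one-out inequality for CTW, Lemma~\ref{loo}, whose constant does not
depend on the contexts or on the source.

Section~3 applies the theorem to the models used in \cite{gkb}. For stationary
binary processes with $\beta$-mixing exponent above three, the conclusions are:
\begin{itemize}
\item The variance of the CTW estimator is $(\sigma^2+o(1))/n$, as for the ideal
estimator $J_n/n$. To first order, the whole cost of not knowing the
distribution is bias.
\item The bias can exceed the standard error by a power of $n$.
\item When $\sigma>0$, the usual batch-means error bars are asymptotically exact
for the expectation of the estimator, whatever the size of the bias.
\end{itemize}

\section{The CTW Estimator and Its Fluctuations}

\subsection{Entropy Rate and Mixing}

Let $\Xp=\{X_t\}$ be a stationary binary process, and write
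$X_i^j=(X_i,\dots,X_j)$. Logarithms are to base 2, except for $\ln$. For a word
$w$, let $p(w)$ be its probability and let $J(w)=-\log p(w)$, with $J=0$ for the
empty word. Put $J_n=J(X_1^n)$. The conditional entropies
$h_j=H(X_0\,|\,X_{-j}^{-1})$ decrease to the entropy rate $H$.

The mixing coefficient $\beta(g)$ is the total variation distance between the
joint law of $(X_{-\infty}^0,X_{g+1}^\infty)$ and the product of its two
marginals. Our only assumption is the following.

\begin{quote}
{\bf Mixing Condition (M).} There is a $\gamma>3$ such that
$\beta(g)=O(g^{-\gamma})$.
\end{quote}

We will use Berbee's lemma \cite{berbee}: on an enlarged probability space there
is a copy $X^*$ of $X_{g+1}^\infty$ which is independent of $X_{-\infty}^0$ and
differs from $X_{g+1}^\infty$ with probability at most $\beta(g)$. We will also
use Markov's inequality in the form
\begin{equation}\label{markov}
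\xi\ge0,\quad E\xi\le1\quad\Longrightarrow\quad \Pr\{\log\xi>u\}\le2^{-u}.
\end{equation}
In particular, $\Pr\{J(X_1^\ell)>\ell+u\}\le2^{-u}$, and the same holds for
conditional probabilities of words of length $\ell$.

\subsection{Context-Tree Weighting}

It is convenient to define CTW on arbitrary lists of {\em items}. An item is a
pair $(z,y)$, consisting of a finite binary word $z$, its {\em context}, and a
symbol $y$. The data $X_1^n$ give the items $(X_1^{t-1},X_t)$, $1\le t\le n$,
which we refer to by their times $t$.

A collection of $\nu=\nu_0+\nu_1$ symbols, of which $\nu_y$ equal $y$, has
Krichevsky-Trofimov probability
$P_e=\Gamma(\nu_0+\frac12)\Gamma(\nu_1+\frac12)/(\pi\,\nu!)$. Adding a symbol $y$
multiplies $P_e$ by $(\nu_y+\frac12)/(\nu+1)$. With
$\Pml=\prod_y(\nu_y/\nu)^{\nu_y}$, the standard Stirling bounds are
\begin{equation}\label{kt}
\frac1{2\sqrt\nu}\le\frac{P_e}{\Pml}\le\frac1{\sqrt\nu},\qquad \nu\ge1;
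\end{equation}
see \cite{wst}. Given a finite list of items and a word $v$, called a {\em node},
let $N_v$ be the number of items whose context ends in $v$, and let $P_e(v)$ be
the probability just defined for their symbols. Let $e_v$ be the number of items
whose context equals $v$. Set $P_w(v)=1$ if $N_v=0$, and otherwise
\begin{equation}\label{rec}
P_w(v)=\tfrac12P_e(v)+\tfrac12\,2^{-e_v}P_w(0v)P_w(1v).
\end{equation}
This is the infinite-depth algorithm of \cite{willems}. For the items of $X_1^n$,
the code length and the {\em CTW entropy estimator} are
\[
L_n=-\log P_w(\emptyset),\qquad \Hc=L_n/n .
\]
Since $2^{-L_n}$ is a probability mass function on $\{0,1\}^n$, we have
$E\Hc\ge H$.

Equivalently, $P_w(v)$ is an average over a random tree $T$, grown from $v$ by
splitting each node independently with probability $1/2$. Each item whose
context ends in $v$ moves down $T$ by reading its context backwards. The items
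that reach the same leaf form a {\em cell}. An item whose context runs out at an
internal node forms a cell by itself. Then
\begin{equation}\label{mix}
P_w(v)=E_T\prod_{\text{cells}}P_e(\text{cell}).
\end{equation}

\subsection{The Variance of the CTW Estimator}

\begin{theorem}{\sc [Central Limit Theorem for CTW]}\label{main}
Let $\Xp$ be a stationary binary process satisfying {\em (M)}.
\begin{itemize}
\item[{\em (i)}] The pointwise redundancy satisfies $\Var(L_n-J_n)=o(n)$. More
precisely, for each $\alpha\in(3,\gamma)$ and all large $n$, with
$m=\lfloor\frac18\log n\rfloor$,
\begin{equation}\label{rate}
\frac1n\Var(L_n-J_n)\le
C\Big[(\log n)^{-1}+(\log n)^{3-\alpha}+(h_m-H)\log n\Big],
\end{equation}
and the right-hand side tends to zero.
\item[{\em (ii)}] The minimal coding variance
$\sigma^2=\lim_n n^{-1}\Var(J_n)$ exists and is finite, and
$(J_n-nH)/\sqrt n$ converges in distribution to $N(0,\sigma^2)$.
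\item[{\em (iii)}] We have $n\Var(\Hc)\to\sigma^2$ and
\[
\sqrt n\,\big(\Hc-E\Hc\big)\to N(0,\sigma^2)\quad\text{in distribution}.
\]
\end{itemize}
\end{theorem}

Parts (i) and (iii) are the new results. Part (ii) is of a known type: see
\cite{ibragimov} and, for a version without continuity assumptions,
\cite{haydn}. We include a short proof under (M). Part (iii) follows at once
from (i), (ii) and the estimate $EJ_n=nH+O(1)$ proved below.

If $\Xp$ is constant there is nothing to prove. Otherwise $H>0$, because
$gH\ge H(X_0\,|\,X_{-\infty}^{-g})$, and by mixing this tends to $H(X_0)>0$.
We assume $H>0$ in the proof and fix $\alpha\in(3,\gamma)$. The letter $C$
denotes constants that depend only on the process and on $\alpha$, and $n$ is
taken large.

\subsection{Ideal Code Lengths and Repeated Words}

For adjacent finite segments $U,V$ of $\Xp$, define the information density
\[
\imath(U;V)=J(U)+J(V)-J(UV).
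\]

\begin{lemma}\label{info}
Uniformly in the lengths of $U$ and $V$, we have
$\Pr\{|\imath(U;V)|>u\}\le Cu^{-\gamma}$ and $\|\imath(U;V)\|_3\le C$.
Moreover, $EJ_n=nH+O(1)$ and $h_j-H=o(1/j)$.
\end{lemma}

\noindent{\bf Proof.}
Since $E2^{-\imath(U;V)}\le1$, the lower tail is covered by (\ref{markov}). For
an integer $u\ge1$ write $V=V'V''$, where $V'$ has length $\min(u,|V|)$. Then
\[
\imath(U;V)\le\log\frac{p(U,V'')}{p(U)p(V'')}-\log p(V'\,|\,V''),
\]
where $p(U,V'')$ is the joint probability of the two separated words. The event
that the ratio exceeds 2 has at least twice as much probability under the joint
law as under the product law, so its probability is at most $2\beta(u)$. The
last term exceeds $2u$ with probability at most $2^{-u}$. This gives the tail
bound, and the moment bound follows since $\gamma>3$.

If $U$ and $V$ have lengths $r$ and $\ell$, then
$E\,\imath(U;V)=\sum_{0\le j<\ell}(h_j-h_{j+r})$. Letting $r\to\infty$ and then
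$\ell\to\infty$ gives $\sum_j(h_j-H)<\infty$. As $EJ_n=\sum_{0\le j<n}h_j$ and
$h_j$ is nonincreasing, the last two claims follow.
\hfill$\Box$

\medskip
\noindent{\bf Proof of Theorem~\ref{main}, Part (ii).}
For $r$ a power of 2, cut $X_1^n$ into consecutive blocks of length $r$, the
last possibly shorter, and let $J_n^{(r)}$ be the sum of $J$ over the blocks.
For $r<n$, the difference $J_n^{(r)}-J_n^{(2r)}$ is a sum of at most $n/r$
information densities, computed from consecutive disjoint blocks. By Davydov's
inequality \cite{davydov} and Lemma~\ref{info}, the covariance of the $i$th and
$j$th terms is at most $C\beta(|i-j|-1)^{1/3}$ in absolute value, for $i\ne j$.
These bounds are summable, so $\Var(J_n^{(r)}-J_n^{(2r)})\le Cn/r$. Since
$J_n^{(r)}=J_n$ for $r\ge n$, adding standard deviations over the scales
$r,2r,4r,\dots$ gives
\begin{equation}\label{blocks}
\Var(J_n^{(r)}-J_n)\le Cn/r.
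\end{equation}
For fixed $r$, the variable $J_n^{(r)}$ is, up to a bounded term, a partial sum
of a bounded stationary sequence with summable mixing coefficients. By
Ibragimov's theorem \cite{ibragimov}, $n^{-1}\Var(J_n^{(r)})$ has a finite limit
$\sigma_r^2$, and $(J_n^{(r)}-EJ_n^{(r)})/\sqrt n\to N(0,\sigma_r^2)$. By
(\ref{blocks}), $\sigma_r$ converges to some $\sigma$ as $r\to\infty$, and both
statements pass to $J_n$. Finally, $EJ_n=nH+O(1)$.
\hfill$\Box$

\begin{lemma}\label{repeat}
There is a $c\in(0,1)$ such that, for all $\ell\ge1$,
\[
\Pr\{X_1^\ell=X_{j+1}^{j+\ell}\text{ for some }0<|j|\le2^{c\ell}\}
\le C\ell^{-\alpha}.
\]
\end{lemma}

\noindent{\bf Proof.}
We may take $\ell$ large. Put $c_0=H/20$. We first show that
\begin{equation}\label{small}
\Pr\{X_1^\ell\in\mathcal A\}\le C\ell^{-\alpha}
\quad\text{whenever}\quad|\mathcal A|\le2^{c_0\ell}.
\end{equation}
Choose $\eta>0$ with $\gamma(1-\eta)-\eta\ge\alpha$, and let
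$r=\lceil\ell^\eta\rceil$ and $g=\lfloor\ell/(2r)\rfloor$. Take $r$ subwords of
$X_1^\ell$ of length $g$, separated by gaps of length $g$. Their joint law is
within $r\beta(g)\le C\ell^{-\alpha}$ of the product law. By the
Shannon-McMillan theorem, each has $J\ge gH/2$ with probability at least $3/4$.
Under the product law, at least half of them do so, except with probability
$e^{-r/8}$. In that case the observed $r$-tuple has product probability at most
$2^{-rgH/4}\le2^{-\ell H/10}$. At most $2^{\ell H/20}$ tuples arise from
$\mathcal A$, which proves (\ref{small}).

Now put $\ell'=\lfloor c_0\ell/4\rfloor$ and $c=c_0^2/5$. A repetition with
$|j|\le2\ell'$ makes $X_1^\ell$ periodic with period at most $2\ell'$. There are
at most $2^{2\ell'+1}$ such words, so (\ref{small}) applies. A repetition with
$2\ell'<j\le2^{c\ell}$ places $X_1^{\ell'}$ in a set of at most
$2^{c\ell}\le2^{c_0\ell'}$ words that is determined by $X_{2\ell'+1}^\infty$.
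This has probability at most $\beta(\ell')+C(\ell')^{-\alpha}$. Negative shifts
are treated in the same way.
\hfill$\Box$

\subsection{Leave-One-Out Predictions}

Let $m=\lfloor\frac18\log n\rfloor$ and $k=2m$. For a list of items, put
\[
\tilde L=-\sum_{s\in\{0,1\}^k}\log P_w(s).
\]
Items with contexts shorter than $k$ play no part in $\tilde L$. Unless another
list is specified, we use the items of $X_1^n$. Working with $\tilde L$ has the
advantage that items below different nodes $s$ do not interact.

\begin{lemma}\label{top}
For every data string, $|L_n-\tilde L|\le Cn^{1/4}\log n$.
\end{lemma}

\noindent{\bf Proof.}
Keeping only the second term of (\ref{rec}) at all depths below $k$ gives
$L_n\le\tilde L+2^k+k$. For the converse, let $\Pi(v)$ be the product of
$4\sqrt n\,P_w(s)$ over the words $s$ of length $k$ ending in $v$. For
$|v|\le k$, (\ref{kt}) and the inequality $P_w(s)\ge\frac12P_e(s)$ give
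\[
P_e(v)\le\Pml(v)\le\prod_s\Pml(s)\le\Pi(v).
\]
Induction in (\ref{rec}) then yields $P_w(v)\le\Pi(v)$. Hence
$L_n\ge\tilde L-2^k\log(4\sqrt n)$, and $2^k\le n^{1/4}$.
\hfill$\Box$

\medskip
For an item with a context of length at least $k$, its {\em signature} is the
shortest suffix of its context that has length at least $k$ and ends no other
item's context. If there is no such suffix, the signature is the whole context.
We record two facts.
\begin{itemize}
\item[(F1)] Adding an item $(z,y)$ whose context ends in $s$ multiplies $P_w(s)$
by a factor in $[1/(2N),1]$, where $N$ is the new number of items. For fixed $z$,
the factors for $y=0$ and $y=1$ sum to one.
\item[(F2)] Suppose each context is replaced by a suffix at least as long as its
signature. Then the signatures do not change, and neither do the cells of any
tree rooted at depth $k$.
\end{itemize}
Fact (F1) holds for each tree in (\ref{mix}), hence for the average. For (F2),
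a word of length at least $k$ that ends two contexts is no longer than either
signature, so it still ends both after the shortening. An item that moves beyond
its signature is alone in its cell in either case.

The next lemma is the main step. It controls the leave-one-out predictions of
CTW at one given sample size. Taking square roots of a Bayesian mixture is a
familiar device \cite{bc,walker}. Its usual form needs the square roots of the
prior weights to be summable, which is false for the CTW prior. We use instead
the factor $\nu^{-1/2}$ in (\ref{kt}).

\begin{lemma}\label{loo}
Fix a node $s$ and $N\ge1$ distinct contexts ending in $s$. Let their symbols
$Y_1,\dots,Y_N$ have an arbitrary joint law $\mu$, and let $\theta$ be any
distribution on $\{0,1\}$ with $\mu\ll\theta^N$. Let $q_i$ be the value of
$P_w(s)$ for all $N$ items, divided by its value with item $i$ removed. Then
\[
E\sum_{i=1}^N\Big(\log^+\frac{\theta(Y_i)}{q_i}\Big)^2
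\le C_0\big[D(\mu\|\theta^N)+\log(2N)\big],
\]
where $D$ is relative entropy and $C_0$ is an absolute constant.
\end{lemma}

\noindent{\bf Proof.}
The function $\psi(x)=((\sqrt x-1)^+)^2$ is convex, and
$(\ln^+x)^2\le4\psi(x)$. For a cell with counts $\nu_0,\nu_1$ and total $\nu$,
put
\[
K=\sum_y\nu_y\ln\frac{\nu_y}{\nu\theta(y)},\qquad
\kappa=\sum_{y:\,\nu_y\ge1}\nu_y\,
\psi\Big(\frac{\nu\theta(y)}{\nu_y-\frac12}\Big).
\]
Let $\Epost$ denote the average over $T$ with weights proportional to the terms
of (\ref{mix}). Then $1/q_i=\Epost[\nu/(\nu_{Y_i}-\frac12)]$, with the counts
taken in the cell of item $i$. By Jensen's inequality,
\begin{equation}\label{jensen}
\sum_i\Big(\ln^+\frac{\theta(Y_i)}{q_i}\Big)^2
\le4\,\Epost\sum_{\text{cells}}\kappa .
\end{equation}
The $y$th term of $\kappa$ is at most
$2\big((\sqrt{\nu\theta(y)}-\sqrt{\nu_y-1/2}\,)^+\big)^2$. Also
$\sqrt{\nu_y}-\sqrt{\nu_y-1/2}<0.3$, and
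$\sum_y(\sqrt{\nu\theta(y)}-\sqrt{\nu_y})^2\le K$, since squared Hellinger
distance is bounded by relative entropy in nats. Therefore
\begin{equation}\label{kappa}
\kappa\le\min\{2\nu,\;4K+1\}.
\end{equation}

Let $N_0=80^4$ and $\lambda=(\ln1.1)/N_0$. For a node $v$ at or below $s$, let
$\Theta_v$ be the product of $\theta(Y_i)$ over the items whose context ends in
$v$, and define
\[
Z_v=\frac{P_w(v)}{\Theta_v},\qquad
W_v=\frac1{\Theta_v}\,E_T\prod_{\text{cells}}P_e(\text{cell})\,
e^{\lambda\kappa(\text{cell})}.
\]
Write $E_\theta$ for expectation when the symbols have law $\theta^N$. We claim
that
\begin{equation}\label{frac}
E_\theta\sqrt{W_v}\le1.1\qquad\text{for every }v.
\end{equation}
If $N_v\le N_0$, then $W_v\le e^{2\lambda N_0}Z_v$ by (\ref{kappa}), and
$E_\theta Z_v\le1$. This gives (\ref{frac}). If $N_v>N_0$, then
\[
W_v=\tfrac12A_v+\tfrac12W_*W_{0v}W_{1v},\qquad
A_v=P_e(v)e^{\lambda\kappa}/\Theta_v .
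\]
Here $\kappa$ is computed from all $N_v$ items. The factor $W_*$ comes from the
item whose context equals $v$, if there is one, and is 1 otherwise. As in the
first case, $E_\theta\sqrt{W_*}\le1.1$. By (\ref{kt}) and (\ref{kappa}),
\[
\sqrt{A_v}\le N_v^{-1/4}e^{K/2+2\lambda K+\lambda/2}
\le N_v^{-1/4}e^{3K/4+1/16}.
\]
The binomial Chernoff bound gives $\Pr\{K>u\}\le2e^{-u}$ under $\theta^N$, so
$E_\theta e^{3K/4}\le7$. Thus $E_\theta\sqrt{A_v}\le8N_v^{-1/4}\le0.1$. The
factors $W_*,W_{0v},W_{1v}$ involve disjoint sets of symbols and are independent
under $\theta^N$. By induction from the deepest nodes,
\[
E_\theta\sqrt{W_v}\le2^{-1/2}(0.1+1.1^3)<1.1,
\]
which proves (\ref{frac}).

The Donsker-Varadhan inequality and (\ref{frac}) give
$\frac12E\ln W_s\le(\ln2)D(\mu\|\theta^N)+\ln1.1$. On the other hand,
$Z_s\ge P_e(s)/(2\Theta_s)\ge1/(4\sqrt N)$, so by Jensen's inequality,
\[
\ln W_s=\ln Z_s+\ln\Epost\,e^{\lambda\sum\kappa}
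\ge-\ln(4\sqrt N)+\lambda\,\Epost\sum_{\text{cells}}\kappa .
\]
Combining these two bounds with (\ref{jensen}) proves the lemma.
\hfill$\Box$

\medskip
In a time series the contexts are not fixed; they reveal the earlier symbols.
We therefore condition only on the signatures below a single node. For
$k<t\le n$ let $S_t=X_{t-k}^{t-1}$. For $s\in\{0,1\}^k$, let $\mathcal C_s$ list
the times $t$ with $S_t=s$, together with their signatures. Let $\mathcal Y_s$
list the corresponding symbols. By (F2), $P_w(s)$ and its leave-one-out values
are functions of $(\mathcal C_s,\mathcal Y_s)$.

Given an integer $d\ge k$ and a time $3d<t\le n-3d$, let $\mathcal E_t$ be the
event that:
\begin{itemize}
\item $S_{t'}\ne S_t$ whenever $k<t'\le n$ and $0<|t'-t|\le3d$;
\item each of the words $X_{t-d}^{t-1}$ and $X_{t+d+1}^{t+2d}$ occurs only once
in $X_1^n$.
\end{itemize}
Put $\delta=2\beta(d)+\max_t\Pr(\mathcal E_t^c)$ and
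$\omega(\delta)=\delta-\delta\log\delta-(1-\delta)\log(1-\delta)$.

\begin{lemma}\label{entropy}
For any stationary binary process, if $k\le d<n/6$ and $\delta\le1/2$, then
\[
\sum_sH(\mathcal Y_s\,|\,\mathcal C_s)\ge n\big(h_d-\omega(\delta)\big)-6d .
\]
\end{lemma}

\noindent{\bf Proof.}
Let $\Gamma_t$ consist of $S_t$, the list $\mathcal C_{S_t}$, and the symbols at
those times of this list that precede $t$. The event $\{S_t=s\}$ is determined
by $\mathcal C_s$, so the chain rule gives
\[
\sum_sH(\mathcal Y_s\,|\,\mathcal C_s)=\sum_{t=k+1}^nH(X_t\,|\,\Gamma_t).
\]
Fix $3d<t\le n-3d$ and let $\Xi=(X_1^{t-2d-1},X_{t-d}^{t-1},X_{t+d+1}^n)$. From
$\Xi$ we can form the following items:
\begin{itemize}
\item the items $t'<t-3d$ with $S_{t'}=S_t$, with their full contexts;
\item item $t$, with context $X_{t-d}^{t-1}$ and without its symbol;
\item the items $t'>t+3d$ with $S_{t'}=S_t$, with contexts $X_{t+d+1}^{t'-1}$.
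\end{itemize}
On $\mathcal E_t$ these are all the items below $S_t$. Each shortened context
occurs only once in $X_1^n$, so by (F2) the signatures are the original ones.
Hence there is a function $f$ with $\Gamma_t=f(\Xi)$ on $\mathcal E_t$.

The joint law of $X_1^{t-2d-1}$, $X_{t-d}^t$ and $X_{t+d+1}^n$ is within
$2\beta(d)$ of the product of their laws. Under the product law, the conditional
entropy of $X_t$ given $f(\Xi)$ is at least $h_d$. So $(X_t,\Gamma_t)$ can be
coupled with a pair $(X',\Gamma')$ satisfying $H(X'\,|\,\Gamma')\ge h_d$, in such
a way that the pairs differ with probability at most $\delta$. If $I$ indicates
that they differ, then
\[
H(X_t\,|\,\Gamma_t)\ge H(X_t\,|\,\Gamma_t,I)\ge H(X'\,|\,\Gamma',I)-\delta
\ge h_d-\delta-H(I)\ge h_d-\omega(\delta).
\]
Summing over these $n-6d$ times gives the result.
\hfill$\Box$

\subsection{The Variance of the Redundancy}

\noindent{\bf Proof of Theorem~\ref{main}, Part (i).}
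Let $d$ be the smallest multiple of $m$ that is at least $c^{-1}\log n$, with $c$
as in Lemma~\ref{repeat}. Then $d\ge k$ and $2^{cd}\ge n$, and $m$, $k$, $d$ are
all of order $\log n$. By Lemma~\ref{info}, the right-hand side of (\ref{rate})
tends to zero. By Lemma~\ref{top}, it suffices to prove (\ref{rate}) for
\[
F=\tilde L-J_n .
\]

\medskip
\noindent{\sc Step 1: Single symbols.}
For $t>k$, let $\theta_t=p(X_t\,|\,S_t)$. Let $q_t$ be $P_w(S_t)$ divided by its
value with item $t$ removed. For each $s$, apply Lemma~\ref{loo} conditionally on
$\mathcal C_s$, with $\theta=p(\cdot\,|\,s)$ and with the signatures, which are
distinct, as contexts. The expected relative entropies add up to
\[
(n-k)h_k-\sum_sH(\mathcal Y_s\,|\,\mathcal C_s)
\le n(h_k-H)+n\,\omega(\delta)+6d,
\]
by Lemma~\ref{entropy}. Lemma~\ref{repeat} gives $\delta\le Cd^{-\alpha}$, so
$\omega(\delta)\le Cd^{-2}$. There are at most $n^{1/4}$ nodes $s$, and
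$h_k\le h_m$. Therefore
\begin{equation}\label{single}
\sum_{t=k+1}^nE\Big(\log^+\frac{\theta_t}{q_t}\Big)^2
\le Cn\big(h_m-H+d^{-2}\big).
\end{equation}

\medskip
\noindent{\sc Step 2: A rough bound for cutting out an interval.}
For $a\ge0$ and $b\ge a+d$, let $\mathcal I_{a,b}$ consist of the items
$t\le a$, together with the items $t>b+d$ with their contexts shortened to
$X_{b+1}^{t-1}$. All ranges of times are intersected with $[1,n]$. Let
$\tilde L_{a,b}$ be the value of $\tilde L$ for this list, and put
\[
F_{a,b}=\tilde L_{a,b}-J(X_1^a)-J(X_{b+d+1}^n).
\]
This is a function of $(X_1^a,X_{b+1}^n)$.

Let $u\ge b-a$ be an integer. Suppose that $b+u\ge n$, or that $X_{b+1}^{b+u}$
occurs only once in $X_1^n$. By Lemma~\ref{repeat}, this fails with probability
at most $Cu^{-\alpha}$. By (F2), shortening the contexts of the items $t>b+u$
then has no effect. To reach $\mathcal I_{a,b}$, it remains to delete at most
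$2u$ items and insert at most $u$. So (F1) gives
$|\tilde L-\tilde L_{a,b}|\le3u\log(2n)$.

Next, $J_n-J(X_1^a)-J(X_{b+d+1}^n)$ equals $J(X_{a+1}^{b+d})$ minus two
information densities. By (\ref{markov}) and Lemma~\ref{info}, its absolute value
is at most $5u$, except with probability $Cu^{-\alpha}$. Hence, for a constant
$C_1$,
\begin{equation}\label{tail}
\Pr\{|F-F_{a,b}|>C_1u\log n\}\le Cu^{-\alpha},\qquad u\ge b-a .
\end{equation}
Integrating this tail shows that, for every event $\mathcal A$ and every
$u\ge b-a$,
\begin{equation}\label{rough}
E\big[(F-F_{a,b})^2;\mathcal A\big]
\le C(u\log n)^2\big(\Pr(\mathcal A)+u^{-\alpha}\big).
\end{equation}

\medskip
\noindent{\sc Step 3: A sharp bound for short intervals.}
Let $a$ be a multiple of $d$ with $d\le a\le n-5d$. The items deleted in
$\mathcal I_{a,a+2d}$ are those with times in $B=\{a+1,\dots,a+3d\}$. By
Berbee's lemma, take a copy $X^*$ of $X_{a+4d+1}^n$ that is independent of
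$X_1^{a+3d}$. Let $\mathcal G$ be the event that:
\begin{itemize}
\item the words $S_t$, $a<t\le a+5d$, are all different;
\item each of $X_{a+2d+1}^{a+3d}$ and $X_{a+4d+1}^{a+5d}$ occurs only once in
$X_1^n$;
\item $X^*=X_{a+4d+1}^n$.
\end{itemize}
Every $S_t$ contains a word of the form $X_{im+1}^{(i+1)m}$. If the first
condition fails, one of $O(d/m)=O(1)$ such words is repeated within distance
$5d\le2^{cm}$. Thus Lemma~\ref{repeat} and (M) give
$\Pr(\mathcal G^c)\le Cd^{-\alpha}$, and (\ref{rough}) gives
\begin{equation}\label{bad}
E\big[(F-F_{a,a+2d})^2;\mathcal G^c\big]\le Cd^{4-\alpha}.
\end{equation}

On $\mathcal G$, the shortening of contexts has no effect, and the deleted items
lie below different nodes of depth $k$. Hence
$\tilde L-\tilde L_{a,a+2d}=-\sum_{t\in B}\log q_t$, and so
\begin{equation}\label{delta}
F-F_{a,a+2d}=\Delta+\imath\big(X_1^{a+3d};X_{a+3d+1}^n\big),\qquad
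\Delta=\sum_{t\in B}\log\frac{p(X_t\,|\,X_1^{t-1})}{q_t}.
\end{equation}
The information density is bounded in $L^2$ by Lemma~\ref{info}. We treat the two
signs of $\Delta$ separately.

For the negative part, form the list $\mathcal I_{a,a+4d}$ from $X_1^a$ and
$X^*$. Let $q^*(y\,|\,z)$ be the factor in (F1) for adding the single item
$(z,y)$ to this list, at the node given by the last $k$ symbols of $z$. For fixed
$X_1^a$ and $X^*$, the product $Q^*=\prod_{t\in B}q^*(X_t\,|\,X_1^{t-1})$ is a
probability mass function of $X_{a+1}^{a+3d}$. By the independence of $X^*$,
\[
E\big[Q^*/p(X_{a+1}^{a+3d}\,|\,X_1^a)\big]\le1 .
\]
On $\mathcal G$, an item $t\in B$ is the only item in $(a,a+5d]$ below its node
$S_t$, so (F2) gives $q_t=q^*(X_t\,|\,X_1^{t-1})$. The ratio above then equals
$2^{-\Delta}$. By (\ref{markov}),
\begin{equation}\label{neg}
E\big[(\Delta^-)^2;\mathcal G\big]\le C .
\end{equation}

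For the positive part, let $\bar\theta_t=p(X_t\,|\,X_{(i-1)m+1}^{t-1})$ when
$im<t\le(i+1)m$. This is a conditional probability given between $m$ and $k-1$
symbols. Write
\[
\Delta=\sum_{t\in B}\log\frac{p(X_t\,|\,X_1^{t-1})}{\bar\theta_t}
+\sum_{t\in B}\log\frac{\bar\theta_t}{\theta_t}
+\sum_{t\in B}\log\frac{\theta_t}{q_t}.
\]
Over the interval $im<t\le(i+1)m$, the first sum telescopes to
\[
\imath\big(X_1^{(i-1)m};X_{(i-1)m+1}^{(i+1)m}\big)
-\imath\big(X_1^{(i-1)m};X_{(i-1)m+1}^{im}\big).
\]
The set $B$ consists of $3d/m=O(1)$ such intervals, so the first sum is bounded
in $L^2$. For the second sum, note that any two distributions
$\theta,\bar\theta$ on $\{0,1\}$ satisfy
\[
\sum_y\theta(y)\Big(\ln^+\frac{\bar\theta(y)}{\theta(y)}\Big)^2
\le4\sum_y\Big(\sqrt{\bar\theta(y)}-\sqrt{\theta(y)}\Big)^2
\le(4\ln2)\,D(\theta\|\bar\theta).
\]
Applying this conditionally on $S_t$ gives
$E(\log^+(\bar\theta_t/\theta_t))^2\le C(h_m-h_k)\le C(h_m-H)$. By the
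Cauchy-Schwarz inequality,
\begin{equation}\label{pos}
E(\Delta^+)^2\le C+Cd^2(h_m-H)
+Cd\sum_{t\in B}E\Big(\log^+\frac{\theta_t}{q_t}\Big)^2 .
\end{equation}

Now add (\ref{bad})--(\ref{pos}) over $a$. Each time $t$ belongs to at most three
of the sets $B$, so (\ref{single}) bounds the last term. At most six multiples of
$d$ in $[0,n)$ were excluded, and each contributes at most $Cd^4$ by
(\ref{rough}). Summing over all multiples $a$ of $d$ in $[0,n)$, we obtain
\begin{equation}\label{short}
\sum_aE(F-F_{a,a+2d})^2\le Cn\big[d^{-1}+d^{3-\alpha}+d(h_m-H)\big].
\end{equation}

\medskip
\noindent{\sc Step 4: Martingale decomposition.}
Define the orthogonal projections
\[
\mathsf P_a\,\xi=E(\xi\,|\,X_1^{a+d})-E(\xi\,|\,X_1^a),
\]
so that $\Var(F)=\sum_a\|\mathsf P_aF\|_2^2$, with $a$ ranging as in
(\ref{short}). Fix $a$, and let $V_r=F_{a,a+2^rd}-F_{a,a+2^{r+1}d}$ for $r\ge1$.
For large $r$, the variable $F_{a,a+2^rd}$ depends only on $X_1^a$, so
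$\mathsf P_a$ annihilates it. Hence
\begin{equation}\label{scales}
\|\mathsf P_aF\|_2\le\|F-F_{a,a+2d}\|_2+\sum_{r\ge1}\|\mathsf P_aV_r\|_2 .
\end{equation}

Put $u=2^{r+1}d$ and $\Lambda=2C_1u\log n$. By (\ref{tail}) and (\ref{rough}),
\[
E\big[V_r^2;|V_r|>\Lambda\big]\le C\Lambda^2u^{-\alpha}.
\]
The bounded part $V'=V_r\mathbf 1\{|V_r|\le\Lambda\}$ is a function of $X_1^a$
and $X_{a+2^rd+1}^n$. The second segment is separated from $X_1^{a+d}$ by at
least $u/4$ symbols. Replace it by a Berbee copy independent of $X_1^{a+d}$, and
call the result $V^*$. Then $\mathsf P_aV^*=0$ and
$\|V'-V^*\|_2\le2\Lambda\,\beta(u/4)^{1/2}$. Therefore
\[
\|\mathsf P_aV_r\|_2\le C(\log n)(2^rd)^{1-\alpha/2},
\]
and the sum over $r$ in (\ref{scales}) is at most $Cd^{2-\alpha/2}$. Its square,
added over the $\lceil n/d\rceil$ values of $a$, is at most $Cnd^{3-\alpha}$.
Together with (\ref{short}), this proves (\ref{rate}).
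\hfill$\Box$

\section{Results for Specific Models}

\subsection{Statistical Models and Their Mixing Rates}

\subsubsection{Hidden Markov Models}
The mixing coefficients of a hidden Markov model are bounded by those of its
hidden chain. If that chain is finite, irreducible and aperiodic, they decay
exponentially, and Theorem~\ref{main} applies. Zero transition and emission
probabilities are allowed, and nothing is required of the filter. This includes
both hidden Markov models simulated in \cite{gkb}.

\subsubsection{Renewal Processes}
If the interspike interval $Y$ is aperiodic and $EY^r<\infty$ for some $r>1$,
the classical coupling bound \cite{lindvall} gives $\beta(g)=O(g^{1-r})$. So (M)
holds when $r>4$. This includes the Gamma mixtures simulated in \cite{gkb}.

Renewal processes also show that some condition on the mixing rate is needed.
Take an aperiodic $Y$ with $\Pr\{Y>u\}$ of order $u^{-1-\zeta}$, where
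$0<\zeta<1$. Then $\beta(g)=O(g^{-\gamma})$ for every $\gamma<\zeta$, and $H>0$.
The data are all zeros with probability of order $n^{-\zeta}$, and in that case
$L_n\le\log(4\sqrt n)$. Since $EL_n\ge nH$, the variance of $L_n$ is at least of
order $n^{2-\zeta}$. Thus part (iii) of the theorem is false if the exponent in
(M) is replaced by any number below one.

\subsubsection{Chains of Infinite Order}
Suppose that $\Pr\{X_0=1\,|\,X_{-\infty}^{-1}\}$ is bounded away from 0 and 1,
and that it varies by $O(j^{-r})$ over pasts which agree in their last $j$
symbols. For $r>1$, the coupling of \cite{bfg} gives $\beta(g)=O(g^{1-r})$. So
(M) holds when $r>4$.

\subsection{Comparison of the Bias and the Standard Error}

Under (M), Theorem~\ref{main} gives the mean square error as
\[
E(\Hc-H)^2=(E\Hc-H)^2+\frac{\sigma^2+o(1)}{n}.
\]
The following example shows that the first term can dominate by almost a full
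power of $n$. No comparison of $L_n$ with $J_n$ based on the size of their
difference could give the central limit theorem in this case.

\begin{proposition}\label{example}
Let $\{U_t\}$ be i.i.d.\ binary variables with
$\Pr\{U_t=1\}=\tau\in[0.43,0.5)$, and let $X_t=U_t+U_{t-1}$ modulo 2. Then
\[
E\Hc-H\ge n^{-0.03}\quad\text{for all large }n,
\]
while $\sqrt n(\Hc-E\Hc)\to N(0,\sigma^2)$ and $n\Var(\Hc)\to\sigma^2$, with
$\sigma^2=\tau(1-\tau)\log^2\frac{1-\tau}{\tau}>0$.
\end{proposition}

\noindent{\bf Proof.}
The process is a hidden Markov model with state $(U_{t-1},U_t)$, and
$\beta(1)=0$. The word $X_1^n$ determines $U_0^n$ up to complementation. Hence
$J_n=-\log\Pr(U_0^n)-\log(1+\xi)$, where $\xi$ is the ratio of the probability of
the complementary word to that of $U_0^n$. Since $E\xi=1$, the last term is
bounded in $L^2$. So $H=H(U_0)<1$, the variance $\sigma^2$ is as stated, and
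Theorem~\ref{main} gives the last two claims.

Let $d$ be the smallest odd integer with $d\ge2\log n$. Given any value of
$X_1^d$, the entropy of $X_{d+1}$ is at least $H$. If $U_0^d$ has equally many
zeros and ones, which can be read from $X_1^d$, then its two possible values are
equally likely, and that entropy is 1. Therefore
\[
h_d-H\ge(1-H)\binom{d+1}{(d+1)/2}[\tau(1-\tau)]^{(d+1)/2}
\ge\frac{1-H}{d+2}\,[4\tau(1-\tau)]^{(d+1)/2}.
\]
As $-\log[4\tau(1-\tau)]<0.029$, this is at least $n^{-0.029}$ for large $n$.

Every conditional probability of a symbol given the past is at most
$1-\tau\le2^{-4/5}$. So a word of length $\ell$ is repeated at a given nonzero
shift with probability at most $2^{-4\ell/5}$. In Lemma~\ref{entropy} we thus
have
\[
\delta\le6d\,2^{-4k/5}+2n\,2^{-4d/5}=O(n^{-1/5}\log n).
\]
Given $\mathcal C_s$, the quantity $P_w(s)$ is a probability mass function of
$\mathcal Y_s$. Hence $E\tilde L\ge\sum_sH(\mathcal Y_s\,|\,\mathcal C_s)$, and
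Lemmas~\ref{top} and~\ref{entropy} give
\[
E\Hc-H\ge h_d-H-O(n^{-1/5}\log^2n).
\]
This is at least $n^{-0.03}$ for large $n$.
\hfill$\Box$

\subsection{Error Bars}

A bootstrap estimate of the standard error was proposed in \cite{gkb} for two
Lempel-Ziv estimators. For CTW, Theorem~\ref{main} justifies a simpler
procedure. Fix $M\ge2$ and apply the estimator separately to $M$ consecutive
segments of length $n$. Let $\bar H$ and $\hat s$ be the sample mean and sample
standard deviation of the $M$ estimates.

\begin{corollary}
If {\em (M)} holds and $\sigma>0$, then, as $n\to\infty$, the statistic
$\sqrt M(\bar H-E\Hc)/\hat s$ converges in distribution to Student's $t$ with
$M-1$ degrees of freedom.
\end{corollary}

\noindent{\bf Proof.}
By Theorem~\ref{main}(i), the centered CTW code length of each segment differs
from its centered ideal code length by $o(\sqrt n)$ in $L^2$. Removing the last
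$g=\lfloor n^{1/4}\rfloor$ symbols of a segment lowers its ideal code length by a
nonnegative amount with mean at most $g$. The joint law of the shortened
segments is within $M\beta(g)$ of the product law. By part (ii), the $M$
estimates, centered and multiplied by $\sqrt n$, therefore converge jointly to
independent $N(0,\sigma^2)$ variables.
\hfill$\Box$

\medskip
The usual $t$-interval thus has its nominal limiting coverage for $E\Hc$. Since
$E\Hc\ge H$, the one-sided version is an asymptotically valid upper confidence
bound for $H$. The two-sided interval has its nominal limiting coverage for $H$
if the bias is $o(n^{-1/2})$. Its coverage of $H$ tends to zero if $\sqrt n$
times the bias tends to infinity, as in Proposition~\ref{example}.

\section{Summary and Concluding Remarks}

\noindent{\em Theory.} For stationary binary processes with
$\beta(g)=O(g^{-\gamma})$ for some $\gamma>3$, the infinite-depth CTW code length
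equals the ideal code length, plus a deterministic term, plus an error that is
$o(\sqrt n)$ in $L^2$. The CTW entropy estimator is therefore asymptotically
normal about its expectation, with the minimal coding variance. This supplies
the variance estimate that was missing in \cite{gkb} for infinite memory, and it
covers the hidden Markov and renewal models simulated there.

\medskip
\noindent{\em Methodology.} Under this condition, and when $\sigma>0$, the
standard error can be assessed by batch means. The resulting intervals describe
the expectation of the estimator. They say nothing about its bias, which can be
larger than their width by a power of $n$.

\medskip
Two questions remain open. The variance statement holds for mixing exponents
above three and fails below one, and we do not know the threshold. Also, when
$\sigma=0$ the theorem gives only $\Var(\Hc)=o(1/n)$; the true order of the
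fluctuations is then set by the redundancy itself.

\end{document}
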